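# Multiscale gradient dynamics are asymptotically autonomous under a sharp doubling condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attouch and Czarnecki asked whether the convex penalty system $\dot z+\partial\Phi(z)+\beta(t)\partial\Psi(z)\ni0$, in a Hilbert space, is asymptotically almost-equivalent to an autonomous gradient-like system such as gradient-projection. We settle this for nondecreasing, locally absolutely continuous $\beta$, under an integrability assumption implied by their hypotheses.

If $\beta(2t)\le K\beta(t)$, the system is almost-equivalent to the gradient flow of an explicit continuous convex function. This flow cannot in general be replaced by gradient-projection. If $\beta$ is not doubling, there is a problem with one quadratically penalized linear constraint, and a trajectory which, even after a change of time, is an almost-orbit of no contraction semigroup. Under suitable step-size conditions, the positive result extends to penalty algorithms, best response dynamics and Passty's scheme for convex functions.

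## 1. SETTING

- $H$ is a real Hilbert space, with norm $|\cdot|$.
- $\Phi,\Psi:H\to\mathbb R\cup\{+\infty\}$ are closed, convex and proper, with $\Psi\ge0$ and $C=\Psi^{-1}(0)$.
- $m=\inf_C\Phi$ is finite, and $S=\operatorname{argmin}_C\Phi$ is nonempty.
- $\beta:\mathbb R^+\to(0,+\infty)$ is nondecreasing and locally absolutely continuous.

$$(MAG)\qquad \dot z(t)+\partial\Phi(z(t))+\beta(t)\partial\Psi(z(t))\ni0.$$

Attouch and Czarnecki [2, 5] proved that trajectories converge weakly to points of $S$ when $\beta$ is $C^1$, tends to $+\infty$, and the following hold.

- $(\mathcal H_0)$ The operator $\partial\Phi+N_C$ is maximal monotone and has a zero.
- $(\mathcal H_1)$ $\int_0^{\infty}\beta(t)\,[\Psi^*-\sigma_C](p/\beta(t))\,dt<\infty$ for each $p$ in the range of $N_C$.
- $(\mathcal H_2)$ $\dot\beta\le k\beta$ for large $t$.

Here $\sigma_C$, $N_C$ and $\delta_C$ denote the support function, normal cone and indicator of $C$. Among the perspectives of [2], they ask whether $(MAG)$ is asymptotically almost-equivalent to an autonomous system. The natural candidate is gradient-projection,
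$$(GP)\qquad \dot u(t)+\partial(\Phi+\delta_C)(u(t))\ni0 .$$

### Almost-equivalence

An *evolution system* is a family of maps $U(t,s):H\to H$, $t\ge s$, with $U(s,s)=I$ and $U(t,r)U(r,s)=U(t,s)$. Its *orbits* $t\mapsto U(t,s)x$ are assumed measurable. It is a *contraction semigroup* if $U(t,s)=T(t-s)$ with every $T(t)$ nonexpansive.

Following [1, 14], a curve $z$ is an *almost-orbit* of $U$ if
$$\lim_{s\to\infty}\ \sup_{t\ge s}|z(t)-U(t,s)z(s)|=0 .$$
Two systems are *almost-equivalent* if every orbit of each is an almost-orbit of the other.

The comparison is in norm and over an infinite horizon. It is automatic for a curve converging strongly to an equilibrium of a contraction semigroup. The question therefore concerns infinite dimensions, where convex gradient flows may converge only weakly [7].

Put $F_t=\Phi-m+\beta(t)\Psi$. From each point of $\overline{\operatorname{dom}\Phi\cap\operatorname{dom}\Psi}$ and each initial time, the inclusion $\dot z+\partial F_t(z)\ni0$ has a unique continuous solution which is locally absolutely continuous after that time [13]. Other initial points are first projected onto this set. This defines the evolution system of $(MAG)$, and every strong solution of $(MAG)$ is one of its orbits. We use the same convention for $(GP)$.

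### The two conditions

$$(\mathcal H_1')\qquad \omega(t):=m-\inf_H\big(\Phi+\tfrac12\beta(t)\Psi\big)\ \text{ is integrable on }\mathbb R^+ .$$
$$(\Delta_2)\qquad \beta(2t)\le K\beta(t)\ \text{ for some }K\text{ and all }t\ge1 .$$

The function $\omega$ is nonnegative and nonincreasing. Up to the factor $\frac12$, $(\mathcal H_1')$ is the condition used in [3]. It follows from $(\mathcal H_0)$ and $(\mathcal H_1)$: if $p\in N_C(a)$ and $-p\in\partial\Phi(a)$, Fenchel's inequality gives $\omega\le\frac\beta2[\Psi^*-\sigma_C](2p/\beta)$.

**Claim.** $(MAG)$ is almost-equivalent to a contraction semigroup for all data satisfying $(\mathcal H_1')$ if and only if $\beta$ satisfies $(\Delta_2)$.

### Earlier work

Almost-orbits come from Miyadera and Kobayasi [14], and almost-equivalence was developed by Álvarez and Peypouquet [1]. The closest equivalence results compare the flow of one fixed operator with a discretization: Sugimoto and Koizumi [17], Güler [12], Contreras and Peypouquet [11].

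For penalized dynamics and algorithms, convergence is proved directly by Lyapunov arguments in [3–6, 9]. To our knowledge, the question of [2] had not been answered. Our counterexample borrows Baillon's idea [7] of chaining planar gradient flows that nearly perform a quarter turn.

### Contents

Section 2 proves the positive half of the claim and Section 3 the negative half. Section 4 gives a case in which $(GP)$ is the right system. Sections 5 and 6 treat algorithms.

## 2. EQUIVALENCE RESULTS: $\beta$ DOUBLING

**Theorem 1.** Assume $(\mathcal H_1')$ and $(\Delta_2)$, and set
$$G(x)=\sup_{t\ge1}\ \min_{y\in H}\Big\{(\Phi(y)-m)^++\beta(t)\Psi(y)+\frac{|x-y|^2}{t}\Big\}.$$
Then:

- $G$ is finite, convex and continuous, and $\operatorname{argmin}G=S$;
- $(MAG)$ is almost-equivalent to $\dot u+\partial G(u)\ni0$.

**Interpretation.** At time $t$, the system reacts to its current potential only as seen through a proximal step of length about $t$. The function $G$ is the upper envelope of these regularized potentials. Unlike $\Phi+\delta_C$, it retains information on $\Psi$ and $\beta$. No qualification condition and no change of time are needed.

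We deduce Theorem 1 from a principle that also covers algorithms.

A *scale* is a family $h=(h_t)_{t\ge1}$ of closed convex functions $H\to[0,+\infty]$, nondecreasing in $t$, such that $h_{2t}\le Kh_t$ for some $K\geq1$ and $S_h=h_1^{-1}(0)$ is nonempty. All the $h_t$ then have the same zero set. Put
$$\hat h_t(x)=\min_y\Big\{h_t(y)+\frac{|x-y|^2}{t}\Big\},\qquad G_h=\sup_{t\ge1}\hat h_t .$$
Since $\hat h_1\le G_h\le\operatorname{dist}(\cdot,S_h)^2$, the convex function $G_h$ is finite and continuous, and its zero set is $S_h$.

An evolution system $U$ is *driven by $h$* if it has the following two properties.

- $(D_1)$ There are $\kappa>0$ and a finite nonincreasing function $\Omega$, tending to $0$, such that for $1\le r\le t$ and $x,y\in H$,
$$|U(t,r)x-y|^2\le|x-y|^2+\kappa\,t\,h_t(y)+\Omega(r)-\Omega(t).$$
- $(D_2)$ For every $R$,
$$\sup_{s\ge1,\ |x|\le R}\ \int_{2s}^\infty\hat h_t(U(t,s)x)\,dt<\infty .$$

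**Theorem 2.** All the evolution systems driven by a given scale $h$ are almost-equivalent to each other and to the gradient flow of $G_h$.

**Corollary.** Let $h$ be a scale.

- Every orbit of a system driven by $h$ converges weakly to a point of $S_h$.
- If all orbits of one such system converge strongly, so do all orbits of every such system.
- Strong convergence holds when the $h_t$ are even.

*Proof.* Let $z$ be an almost-orbit of $U$, with $\varepsilon(s)=\sup_{t\ge s}|z(t)-U(t,s)z(s)|$. Suppose that each orbit $U(\cdot,s)z(s)$ converges, weakly or strongly, to some $a_s$. Then $|a_s-a_{s'}|\le\varepsilon(s)+\varepsilon(s')$. So $a_s$ has a strong limit, and $z$ converges to it in the same topology as the orbits.

Now apply Theorem 2 and Bruck's theorem [10]: the gradient flow of a closed convex function with a minimizer converges weakly to a minimizer, and strongly if the function is even. ∎

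### Proof of Theorem 2

Write $G=G_h$. An orbit $u$ of its gradient flow satisfies
$$|u(t)-y|^2+2\int_r^tG(u)\le|u(r)-y|^2+2(t-r)G(y).$$
Hence this flow is driven by the constant scale $G$. It is therefore enough to compare two systems, each driven by a scale $g$ which is either $h$ or the constant scale $G$.

For such a $g$, put
$$e_t(x)=t\hat g_t(x)=\min_y\{t g_t(y)+|x-y|^2\}.$$
In both cases $e_t$ is nondecreasing in $t$, and
$$e_{2t}\le2Ke_t,\qquad e_t\le tG,\qquad e_t(x)\le2e_t(y)+2|x-y|^2. \tag{1}$$
Below, $c$ denotes constants depending only on $K$ and $\kappa$.

**Lemma 1.** Let $z$ be an orbit of a system driven by $g$. For $1\le r\le t$ in its interval of definition, and all $x,y\in H$,
$$|z(t)-z(r)|^2\le c\,e_t(z(r))+2\big(\Omega(r)-\Omega(t)\big), \tag{2}$$
$$|z(t)-z(r)|^2\le c\big(tG(y)+|z(r)-y|^2\big)+2\Omega(r), \tag{3}$$
$$\begin{aligned}|z(t)-x|^2-|z(r)-x|^2\le{}&\kappa tG(y)+\Omega(r)-\Omega(t)\\&+2|z(t)-z(r)|\big(|x-y|+\sqrt{tG(y)}\big).\end{aligned} \tag{4}$$

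*Proof.* Let $y'$ attain the minimum in $e_t(z(r))$. Bound $|z(t)-z(r)|^2$ by $2|z(t)-y'|^2+2|z(r)-y'|^2$ and apply $(D_1)$ at $y'$. This gives (2), and (3) follows from (1).

For (4), let $y'$ attain the minimum in $e_t(y)$. By (1), both $tg_t(y')$ and $|y-y'|^2$ are at most $tG(y)$. The left side of (4) is affine in $x$, with gradient $2(z(r)-z(t))$. Compare it with its value at $y'$, and use $(D_1)$. ∎

The next lemma is the main step: although $G$ dominates all the $\hat h_t$, it remains summable, with dyadic weights, along points close to the orbit.

**Lemma 2.** Let $z$ be an orbit of a system driven by $g$, issued at time $s\ge1$, and let $2^n\ge4s$. There are points $y_j$ and numbers $d_j$, $j\ge n$, such that
$$2^jG(y_j)+\sup_{2^j\le t\le2^{j+1}}|z(t)-y_j|^2\le d_j, \tag{5}$$
$$\sum_{j\ge n}d_j\le c\Big(\int_{2s}^\infty\hat g_t(z(t))\,dt+\Omega(1)\Big). \tag{6}$$

*Proof.* Set
$$b_j=\int_{2^{j-1}}^{2^j}\hat g_t(z(t))\,dt+\Omega(2^{j-1})-\Omega(2^{j+1}).$$
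The sum of the $b_j$ obeys the bound in (6).

Choose $r_j\in[2^{j-1},2^j]$ where the integrand is at most its mean. Then $e_{r_j}(z(r_j))\le2b_j$, so $e_{2^{j+1}}(z(r_j))\le8K^2b_j$ by (1). Let $y_j$ attain this last minimum. Using (2) with $r=r_j$, we get
$$2^{j+1}g_{2^{j+1}}(y_j)+\sup_{2^j\le t\le2^{j+1}}|z(t)-y_j|^2\le c\,b_j . \tag{7}$$
If $g=G$, take $d_j=cb_j$.

Suppose $g=h$. For $1\le t\le2^j$, monotonicity of the scale gives
$$\hat h_t(y_j)\le h_t(y_j)\le c2^{-j}b_j .$$
Passing through $z(2^{l+1})$ in (7) gives $|y_{l+1}-y_l|\le c(\sqrt{b_l}+\sqrt{b_{l+1}})$. Hence, for $i\ge j$ and $2^i\le t\le2^{i+1}$,
$$\hat h_t(y_j)\le h_t(y_i)+2^{-i}|y_i-y_j|^2\le c\,2^{-i}(i-j+1)\sum_{l=j}^ib_l .$$
For $j\le l\le i$ we have $2^{j-i}(i-j+1)\le c\,2^{(j-l)/2}$. Taking the supremum over $t$ yields
$$2^jG(y_j)\le c\sum_{l\ge j}2^{(j-l)/2}b_l .$$
A suitable multiple of this last sum satisfies both (5) and (6). ∎

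**End of the proof.** Let $U,U'$ be the two systems. We may use the same $\kappa$ and $\Omega$ for both. Fix an orbit $z$ of $U$, with data $(y_j,d_j)$ from Lemma 2. It is bounded, by $(D_1)$ with $y\in S_h$.

For large $s$, let $z'(t)=U'(t,s)z(s)$ and choose $n$ with $4s\le2^n<8s$. Lemma 2 gives data $(y_j',d_j')_{j\ge n}$ for $z'$. By $(D_2)$, there is $D'$ independent of $s$ such that
$$\sum_{j\ge n}d_j'\le D',\qquad\text{while}\qquad D_n:=\sum_{j\ge n-3}d_j\to0\quad(s\to\infty).$$

*Initial interval.* We have $s\in(2^{n-3},2^{n-2}]$. Apply (3) to both orbits, with $r=s$ and $y=y_{n-3}$:
$$\sup_{s\le t\le2^n}|z(t)-z'(t)|^2\le c\,(d_{n-3}+\Omega(s)). \tag{8}$$

*Dyadic times.* Write $z_j=z(2^j)$ and $z_j'=z'(2^j)$. Then
$$|z_{j+1}-z_{j+1}'|^2-|z_j-z_j'|^2=P_j+P_j'-2\langle z_{j+1}-z_j,\,z_{j+1}'-z_j'\rangle,$$
where
$$P_j=|z_{j+1}-z_j'|^2-|z_j-z_j'|^2,\qquad P_j'=|z_{j+1}'-z_j|^2-|z_j'-z_j|^2 .$$
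By (5), the two increments have norms at most $2\sqrt{d_j}$ and $2\sqrt{d_j'}$. Inequality (4) for $z'$, with $x=z_j$ and $y=y_j$, gives
$$P_j'\le c\,d_j+c\sqrt{d_jd_j'}+\Omega(2^j)-\Omega(2^{j+1}).$$

The symmetric bound for $P_j$ would be useless, because $D'$ is not small. We test instead with a later point. Fix an integer $L\ge1$. By (5),
$$2^jG(y'_{j+L})\le2^{-L}d'_{j+L},\qquad |z_j'-y'_{j+L}|\le2\sum_{l=0}^L\sqrt{d'_{j+l}} .$$
Inequality (4) for $z$, with $x=z_j'$ and $y=y'_{j+L}$, gives
$$P_j\le c\,2^{-L}d'_{j+L}+c\sqrt{d_j}\sum_{l=0}^L\sqrt{d'_{j+l}}+\Omega(2^j)-\Omega(2^{j+1}).$$
Summing, and using the Cauchy–Schwarz inequality,
$$\sup_{j\ge n}|z_j-z_j'|^2\le|z_n-z_n'|^2+c\Big(D_n+(L+1)\sqrt{D_nD'}+2^{-L}D'\Big)+2\Omega(s).$$
Let $s\to\infty$, using (8), and then $L\to\infty$. The left side tends to $0$.

*Intermediate times.* Let $2^j\le t\le2^{j+1}$ with $j\ge n$. Then $|z(t)-z_j|\le2\sqrt{d_j}$. Inequality (3) for $z'$, with $y=y_j$, gives
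$$|z'(t)-z_j'|^2\le c\,(d_j+|z_j-z_j'|^2)+2\Omega(s).$$
Thus $\sup_{t\ge s}|z(t)-z'(t)|\to0$. The roles of $U$ and $U'$ can be exchanged. ∎

### Proof of Theorem 1

Put
$$h_t=(\Phi-m)^++\beta(t)\Psi. \tag{9}$$
By $(\Delta_2)$ this is a scale, with $S_h=S$ and $G_h=G$. We have
$$\tfrac12h_t-\omega(t)\le F_t\le h_t . \tag{10}$$
Indeed, $F_t=h_t$ where $\Phi\ge m$. Elsewhere, $F_t\ge\frac12\beta(t)\Psi-\omega(t)=\frac12h_t-\omega(t)$.

Along an orbit, $\frac12\frac{d}{dt}|z-y|^2\le F_t(y)-F_t(z)$. Hence
$$|z(t)-y|^2+\int_r^th_\sigma(z(\sigma))\,d\sigma\le|z(r)-y|^2+2\int_r^t\big(h_\sigma(y)+\omega(\sigma)\big)\,d\sigma . \tag{11}$$
This gives $(D_1)$, with $\kappa=2$ and $\Omega(t)=2\int_t^\infty\omega$. Taking $y\in S$ gives $(D_2)$, since $\hat h_t\le h_t$. Theorem 2 applies. ∎

**Remark.** The same proof applies to any locally absolutely continuous $\tilde\beta$ lying between $\beta$ and a constant multiple of $\beta$, however fast it oscillates. The function $G$ is unchanged.

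## 3. NON-EQUIVALENCE RESULTS

In this section
$$H=\ell^2\times\mathbb R,\qquad \Psi(x,\xi)=\tfrac12\xi^2,\qquad C=\ell^2\times\{0\}.$$
For this penalty, $(\mathcal H_1)$ means $\int_0^\infty dt/\beta(t)<\infty$.

**Theorem 3.** In each case below there are a closed convex $\Phi\ge0$, satisfying $(\mathcal H_0)$ and $\omega\equiv0$, and a trajectory $z$ of $(MAG)$ with the stated property.

- (i) If $(\Delta_2)$ fails: for no increasing homeomorphism $\tau$ of $\mathbb R^+$ is $z\circ\tau$ an almost-orbit of a contraction semigroup.
- (ii) For any $\beta$: the function $\Phi+\delta_C$ is the indicator of a compact set, and $z$ has no strong limit. In particular, $z$ is not an almost-orbit of $(GP)$.

With $\beta(t)=e^t$ in (i), or $\beta(t)=(1+t)^2$ in (ii), all of $(\mathcal H_0)$, $(\mathcal H_1)$ and $(\mathcal H_2)$ hold.

In (i), the slow dynamics carries the state from a point $a_n$ to a point $b_n$. The penalty then brings it back to $a_n$ and sends it elsewhere before the slow dynamics can react. An autonomous system would have to return to $b_n$.

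**Lemma 3.** For every $\delta>0$ there exist:

- a $1$-Lipschitz convex function $\rho:\mathbb R^2\to\mathbb R^+$, vanishing near $0$ and on $\{0\}\times[0,1]$;
- a $C^1$ curve $\gamma:[0,L]\to\{x\in\mathbb R_+^2:|x|\le1\}$ with $-\dot\gamma\in\partial(\frac12\rho^2)(\gamma)$, along which $\rho$ decreases, such that $\gamma(0)=(1,0)$ and $|\gamma(L)-(0,1)|\le\delta$.

*Proof.* Let $q(\theta)=(\cos\theta,\sin\theta)$ and, for large $N$,
$$v(\theta)=e^{-N\theta}\big(q(\theta)-Nq'(\theta)\big),\qquad \rho_0(x)=\max_{0\le\theta\le\pi/2}\langle v(\theta),x\rangle .$$
The derivative of $\theta\mapsto\langle v(\theta),q(\phi)\rangle$ is $(1+N^2)e^{-N\theta}\sin(\phi-\theta)$. So, for $r\ge0$ and $\phi\in[0,\pi/2]$,
$$\rho_0(rq(\phi))=re^{-N\phi},\qquad v(\phi)\in\partial\rho_0(rq(\phi)).$$
Set $\rho=(1+N^2)^{-1/2}(\rho_0-e^{-N\pi/2})^+$.

The tangent to the spiral $\theta\mapsto e^{-\theta/N}q(\theta)$ is a negative multiple of $v(\theta)$. Along the spiral, $\rho$ is positive and decreasing for $0\le\theta<\theta_N=\frac\pi2\frac{N^2}{N^2+1}$. Each arc $0\le\theta\le\theta'$ with $\theta'<\theta_N$ can therefore be parametrized as required. Take $N$ large and $\theta'$ close to $\theta_N$. ∎

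### Proof of Theorem 3

**Step 1: the itinerary.** In case (i), let $(a_n,b_n)_{n\ge0}$ be an orthonormal basis of $\ell^2$, and set
$$(w_0,w_1,w_2,\dots)=(a_0,b_0,a_0,\ a_1,b_1,a_1,\ \dots).$$
Leg $k$ goes from $w_k$ to $w_{k+1}$. Call it *slow* if $3$ divides $k$, and *fast* otherwise. In case (ii), let $(w_k)$ be an orthonormal basis and call every leg fast.

Let $\eta=1/25$, and choose $\delta_k>0$ with $\sum\delta_k\le\eta$. Lemma 3 gives $\rho^{(k)},\gamma_k,L_k$. Put
$$\rho_k(x)=\rho^{(k)}\big(\langle x,w_k\rangle,\langle x,w_{k+1}\rangle\big),$$
so that $0\le\rho_k(x)\le|x|$.

**Step 2: the times.** Let $\Lambda(t)=\int_0^t\beta$. Put $c_k\equiv1$ for slow legs and $c_k=\beta$ for fast legs. Given times $0=t_0<t_1<\cdots$, define $\mu_k>0$ by
$$\mu_k^2\int_{t_k}^{t_{k+1}}c_k=L_k .$$
We can choose $t_k\to\infty$ so that
$$2\sum_k\mu_k^2\le\eta^2,\qquad \sum_{k\text{ slow}}\mu_k^2\,(t_k+t_{k+3}-t_{k+1})+\sum_{k\text{ fast}}\mu_k^2\Lambda(t_k)\le\eta^2 . \tag{12}$$
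In case (ii), it suffices to take each $t_{k+1}$ large enough.

In case (i), first note that for every $M>0$,
$$\limsup_{t\to\infty}\ \Lambda\big((1+1/M)t\big)/\Lambda(t)=\infty .$$
Otherwise $\Lambda(4t)\le K'\Lambda(t)$ for large $t$. Then $2t\beta(2t)\le\Lambda(4t)\le K't\beta(t)$, which gives $(\Delta_2)$.

Given $t_{3n}$ and $M\ge2$, choose $t\ge M(1+t_{3n})$ with $\Lambda(t)\ge1$ and $\Lambda((1+1/M)t)\ge M^2\Lambda(t)$. Define
$$t_{3n+1}=t,\qquad \Lambda(t_{3n+2})=M\Lambda(t),\qquad \Lambda(t_{3n+3})=M^2\Lambda(t).$$
Then $t_{3n+3}-t_{3n+1}\le t/M$ and $\mu_{3n}^2\le2L_{3n}/t$. For the two fast legs, $\mu_k^2\le\mu_k^2\Lambda(t_k)=L_k/(M-1)$. The contributions of these three legs to (12) thus tend to $0$ as $M\to\infty$. Choosing $M$ large enough at each stage gives (12).

**Step 3: a reference curve.** For $t\in[t_k,t_{k+1})$, put
$$x(t)=\gamma_k^1(\sigma)\,w_k+\gamma_k^2(\sigma)\,w_{k+1},\qquad \sigma=\mu_k^2\int_{t_k}^tc_k .$$
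On this interval,
$$-\dot x(t)\in\partial A_t(x(t)),\qquad\text{where } A_t=\tfrac12c_k(t)\mu_k^2\rho_k^2 .$$
We have $x(t_k)=w_k$, $|x(t)|\le1$ and $x(t)\rightharpoonup0$. The jumps of $x$ have total size at most $\eta$.

After a fast leg $l$, the curve has $w_l$-coordinate $0$ and $w_{l+1}$-coordinate in $[0,1]$. Hence $\rho_l(x(t))=0$ for $t\ge t_{l+1}$. For a slow leg $l$, we have $\rho_l(x(t))=0$ for $t\ge t_{l+3}$.

For each fast $l$, let $\xi_l(t)$ equal $\sqrt2\mu_l$ before leg $l$, $\mu_l\rho_l(x(t))$ during it, and $0$ afterwards. Put
$$\xi(t)=\Big(\sum_{l\text{ fast}}\xi_l(t)^2\Big)^{1/2},\qquad \zeta(t)=(x(t),\xi(t)).$$
Then $\xi$ is positive and nonincreasing, and $\xi(0)\le\eta$. The curve $\zeta$ lies in the closed convex set defined by
$$\xi\ge\Big(\sum_{l\text{ fast}}\mu_l^2\rho_l(x)^2\Big)^{1/2}. \tag{13}$$

**Step 4: the function $\Phi$.** Each basis vector $w$ occurs in finitely many legs. So there are summable numbers $r_w>0$ such that every $\rho_k$ vanishes on the compact convex set
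$$Q=\{x:\ |\langle x,w\rangle|\le r_w\text{ for each basis vector }w\}.$$
Note that $\sigma_Q(p)>0$ for $p\ne0$. Let $E$ be the closed convex hull of $(Q\times\{0\})\cup\zeta(\mathbb R^+)$, and set
$$\Phi(x,\xi)=\tfrac12\sum_{l\text{ slow}}\mu_l^2\rho_l(x)^2+\delta_E(x,\xi).$$
The series is a continuous convex function. Since $\Phi\ge0=\Phi(0)$, we have $m=0$ and $\omega\equiv0$.

For each $p\in\ell^2$ there is $\lambda\ge0$ such that
$$\langle p,x\rangle-\lambda\xi\le\sigma_Q(p)\quad\text{on }E. \tag{14}$$
It suffices to check this on $\zeta$, for $p\ne0$. For $t$ beyond some $T$ it holds with any $\lambda\ge0$, since $x(t)\rightharpoonup0$. For $t\le T$ it holds with $\lambda=|p|/\xi(T)$.

By (14), $E\cap C=Q\times\{0\}$. Moreover, $p\in N_Q(x)$ implies $(p,-\lambda)\in N_E(x,0)$. Since $N_C=\{0\}\times\mathbb R$ on $C$, we get $N_E+N_C=N_{E\cap C}$. Consequently
$$\partial\Phi+N_C=\partial(\Phi+\delta_C),\qquad \Phi+\delta_C=\delta_{Q\times\{0\}},$$
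and $(\mathcal H_0)$ holds.

**Step 5: the trajectory follows $\zeta$.** Let $z$ solve $(MAG)$ with $z(0)=\zeta(0)$. Since (13) holds on $E$, we have $F_t(x,\xi)\ge A_t(x)$ everywhere. Adding the subgradient inequalities for $F_t$ at $z(t)$ and for $A_t$ at $x(t)$ gives, between jumps,
$$\tfrac12\tfrac{d}{dt}|z-\zeta|^2\le R(t)+|\dot\xi|\,|z-\zeta|,\qquad R(t)=F_t(\zeta(t))-A_t(x(t)).$$
On leg $k$,
$$R(t)=\tfrac12\sum_{l\text{ slow},\ l\ne k}\mu_l^2\rho_l(x(t))^2+\beta(t)\sum_{l\text{ fast},\ l>k}\mu_l^2 .$$
By Step 3 and (12), $\int_0^\infty R\le\eta^2$.

Let $W=\sup_{[0,T]}|z-\zeta|$. A jump of $\zeta$ increases $|z-\zeta|^2$ by at most $2W$ times its size. The variation of $\xi$ and the jumps of $x$ total at most $2\eta$. Thus $W^2\le2\eta^2+4\eta W$, and so
$$|z(t)-\zeta(t)|\le5\eta=\tfrac15\qquad\text{for all }t\geq0. \tag{15}$$

**Step 6: conclusion.** In case (ii), (15) gives $|z(t_{k+1})-z(t_k)|\ge\sqrt2-\frac25$, so $z$ has no strong limit. The orbits of $(GP)$ are constant after the initial projection. Its almost-orbits therefore converge strongly, by the proof of the Corollary.

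In case (i), suppose that $\tilde z=z\circ\tau$ is an almost-orbit of a contraction semigroup $T$. Put $s_i=\tau^{-1}(t_{3n+i})$ for $i=0,1,2$, and $\ell=s_1-s_0$. Since $x(t_{3n})=x(t_{3n+2})=a_n$, we obtain, as $n\to\infty$,
$$|\tilde z(s_2+\ell)-\tilde z(s_1)|\le|T(\ell)\tilde z(s_2)-T(\ell)\tilde z(s_0)|+o(1)\le\tfrac25+\eta+o(1).$$
But $x(t_{3n+1})=b_n$, whereas $x(t)\perp b_n$ for all $t\ge t_{3n+2}$. By (15), the left side is at least $\frac35$, a contradiction. ∎

## 4. EQUIVALENCE RESULTS: GRADIENT-PROJECTION

Under a stronger qualification and a quadratic error bound, $(GP)$ is the right system, and $(\Delta_2)$ is not needed.

**Theorem 4.** Assume that:

- $0\in\operatorname{int}(\operatorname{dom}\Phi-C)$;
- $\Psi\ge c_0\operatorname{dist}(\cdot,C)^2$ for some $c_0>0$;
- $\int_0^\infty dt/\beta(t)<\infty$.

Then $(MAG)$ is almost-equivalent to $(GP)$.

*Proof.* Let $F=\Phi-m+\delta_C$. The system $(GP)$ is driven by the constant scale $F$. By Theorem 2, it suffices to show that $(MAG)$ is too.

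Fix $a\in S$. The subdifferential sum rule gives $p\in N_C(a)$ with $-p\in\partial\Phi(a)$. Hence $\omega\le|p|^2/(2c_0\beta)$ is integrable. Inequality (11) did not use $(\Delta_2)$, and $h_t\le F$. So $(D_1)$ holds for $F$.

Apply the Robinson–Ursescu open mapping theorem [16] to the closed convex multifunction $(y,\alpha)\mapsto y-C$, defined on $\operatorname{epi}\Phi$. It gives $r>0$ such that every vector of norm at most $r$ has the form $y-y'$, with $y'\in C$, $|y-a|\le1$ and $\Phi(y)\le m+1$.

For $x$ with $d=\operatorname{dist}(x,C)>0$, write $\frac rd(P_Cx-x)=y-y'$ in this way. Then
$$x':=\frac{rx+dy}{r+d}=\frac{rP_Cx+dy'}{r+d}\in C,$$
$$F(x')\le(\Phi(x)-m)^++\frac dr,\qquad |x-x'|\le\frac dr\,(|x-a|+1).$$
For $t\ge1$ and $|x|\le R$, it follows that
$$\hat F_t(x)\le(\Phi(x)-m)^++c_R\operatorname{dist}(x,C)\le h_t(x)+c_R'/\beta(t),$$
where $\hat F_t$ is the envelope of the constant scale $F$. This also holds when $d=0$. Together with (11) for $y=a$, it gives $(D_2)$. ∎

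## 5. DISCRETE DYNAMICS AND POTENTIAL GAMES

Let $0<\lambda_k\le1$ with $\sum\lambda_k=\infty$. Put $t_0=1$ and $t_{k+1}=t_k+\lambda_k$. An iteration $z_{k+1}=T_kz_k$ defines an evolution system: $U(t,s)$ applies, in order, the maps $T_k$ with $s\le t_k<t$.

**Lemma 4.** Let $h$ be a scale. Suppose that there are $\kappa>0$ and summable $\varepsilon_k\ge0$ such that, for all $x,y$,
$$|T_kx-y|^2+\frac{\lambda_k}{\kappa}h_{t_k}(T_kx)\le|x-y|^2+\kappa\lambda_kh_{t_k}(y)+\varepsilon_k . \tag{16}$$
Then the iteration is driven by $h$.

*Proof.* Since $\sum_{t_k<t}\lambda_k\le t$, summing (16) gives $(D_1)$ with $\Omega(t)=\sum_{t_k\ge t}\varepsilon_k$.

Let $t\ge2s$ and $t\in(t_k,t_{k+1}]$. Then $t_k\ge s$, so an orbit issued at time $s$ is, at time $t$, the output of $T_k$. Also $\hat h_t\le Kh_{t_k}$. Summing (16) with $y\in S_h$ gives $(D_2)$. ∎

Write $\beta_k=\beta(t_k)$, and consider three algorithms from [4, 6].

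**(a) Prox-penalization.** $T_k=\operatorname{prox}_{\lambda_k(\Phi+\beta_k\Psi)}$.

**(b) Forward-backward penalization.** $T_k=\operatorname{prox}_{\lambda_k\Phi}\circ(I-\lambda_k\beta_k\nabla\Psi)$, where $\nabla\Psi$ is $L$-Lipschitz and $\lambda_k\beta_kL\le1$.

**(c) Best response, with costs to change proportional to $\beta_k$.** Here $H=X\times Y$, $\Phi(x,y)=f(x)+g(y)$ and $\Psi(x,y)=\frac12|Ax-By|^2$, with $A,B$ bounded linear operators. Take $\alpha,\nu>0$ and $\lambda_k=1/\beta_k$. The map $T_k$ sends $(x,y)$ to
$$x^+=\operatorname{argmin}_\xi\big\{f(\xi)+\beta_k\Psi(\xi,y)+\tfrac{\alpha\beta_k}{2}|\xi-x|^2\big\},$$
$$y^+=\operatorname{argmin}_\eta\big\{g(\eta)+\beta_k\Psi(x^+,\eta)+\tfrac{\nu\beta_k}{2}|\eta-y|^2\big\}.$$
In case (c), as in [4], $H$ carries the norm $\|(x,y)\|^2=\alpha|x|^2+\nu|y|^2+|By|^2$. Both $(MAG)$ and $G$ are then taken for this norm.

**Theorem 5.** Under $(\mathcal H_1')$ and $(\Delta_2)$, each of (a), (b), (c) is almost-equivalent to $(MAG)$ and to the gradient flow of $G$.

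*Proof.* Each algorithm satisfies, for all $z,\zeta\in H$,
$$|T_kz-\zeta|^2+2\lambda_kF_{t_k}(T_kz)\le|z-\zeta|^2+2\lambda_kF_{t_k}(\zeta). \tag{17}$$
For (a) and (b), this is the standard proximal gradient inequality [8, Lemma 2.3].

For (c), write $z^+=T_kz$ and $\zeta=(\xi,\eta)$, and set
$$r=Ax^+-By^+,\qquad b=B(y^+-y),\qquad \varrho=A\xi-B\eta .$$
Adding the two optimality conditions gives
$$\lambda_k\big(\Phi(z^+)-\Phi(\zeta)\big)+\langle z^+-z,\,z^+-\zeta\rangle_H+\langle r+b,\,r-\varrho\rangle\le0 .$$
Now (17) follows from
$$2\langle z^+-z,z^+-\zeta\rangle_H\ge\|z^+-\zeta\|^2-\|z-\zeta\|^2+|b|^2,$$
$$|b|^2+2\langle r+b,r-\varrho\rangle=|r|^2-|\varrho|^2+|r+b-\varrho|^2 .$$

By (10), inequality (17) implies (16) for the scale (9), with $\varepsilon_k=2\lambda_k\omega(t_k)$. This sequence is summable, since $\omega(t_k)\le\omega(t-1)$ on $[t_k,t_{k+1}]$. Apply Theorem 2. ∎

## 6. LINKS WITH PASSTY'S THEOREM

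For closed convex proper functions $f_1,\dots,f_J$, Passty's scheme [15] is
$$z_{k+1}=\operatorname{prox}_{\lambda_kf_J}\circ\dots\circ\operatorname{prox}_{\lambda_kf_1}(z_k).$$
Passty's theorem concerns weighted averages of the iterates. The next result describes the iterates themselves.

**Theorem 6.** With $\lambda_k,t_k$ as in Section 5, assume that:

- there are $a\in H$ and $p_i\in\partial f_i(a)$ with $\sum_ip_i=0$;
- $(\lambda_k)$ is nonincreasing, and either $\sum\lambda_k^2<\infty$ or all $p_i$ are zero;
- the step function $b$, equal to $1/\lambda_k$ on $[t_k,t_{k+1})$, satisfies $(\Delta_2)$.

Put $g_i=f_i-f_i(a)-\langle p_i,\cdot-a\rangle$ and
$$h_t(x)=\sum_i\min_y\{g_i(y)+b(t)|x-y|^2\}.$$
Then:

- the scheme is almost-equivalent to the gradient flow of $G_h$;
- $z_k$ converges weakly to a minimizer of $\sum f_i$;
- whether all its orbits converge strongly does not depend on the order of the $f_i$.

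The step conditions hold for $\lambda_k=(k+1)^{-\gamma}$ with $\frac12<\gamma<1$.

*Proof.* Each $g_i$ is nonnegative, and $\sum g_i=\sum f_i-\min\sum f_i$. So $h$ is a scale, with $S_h=\operatorname{argmin}\sum f_i$. It does not depend on the order of the $f_i$.

Fix $k$ and write $\lambda=\lambda_k$. Let $z^0=z_k,z^1,\dots,z^J=z_{k+1}$ be the successive points of the cycle. Put $P_i=p_1+\dots+p_i$ and $\bar z^i=z^i+\lambda P_i$. Then $\bar z^0=z_k$, $\bar z^J=z_{k+1}$, and
$$\bar z^{i-1}-\bar z^i=\lambda v_i\qquad\text{with } v_i\in\partial g_i(z^i).$$
For any $y,y_i\in H$, the subgradient inequality and Young's inequality give
$$\begin{aligned}|\bar z^i-y|^2-|\bar z^{i-1}-y|^2&=-\lambda^2|v_i|^2-2\lambda\langle v_i,\bar z^i-y\rangle\\&\le-\tfrac12\lambda^2|v_i|^2-2\lambda g_i(z^i)+2\lambda g_i(y_i)+4|y-y_i|^2+4\lambda^2|P_i|^2 .\end{aligned}$$
Let $D=\sum_i\big(\frac12\lambda^2|v_i|^2+2\lambda g_i(z^i)\big)$. Summing over $i$ and minimizing over the $y_i$,
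$$|z_{k+1}-y|^2+D\le|z_k-y|^2+4\lambda h_{t_k}(y)+4\lambda^2\sum_i|P_i|^2 .$$
Since $z^i-z_{k+1}=\lambda\sum_{l>i}v_l-\lambda P_i$, we also have
$$\lambda h_{t_k}(z_{k+1})\le\sum_i\big(\lambda g_i(z^i)+|z_{k+1}-z^i|^2\big)\le4J^2D+2\lambda^2\sum_i|P_i|^2 .$$
These two inequalities give (16). Lemma 4, Theorem 2 and the Corollary complete the proof. ∎

## 7. PERSPECTIVES

- Sharpness of $(\Delta_2)$ is proved here only for the continuous system. Passty's steps $\lambda_k=1/(k+1)$ correspond to an exponential penalty and are not covered.
- Does Theorem 1 have a counterpart, under $(\mathcal H_0)$ and $(\mathcal H_1)$, when $\partial\Phi$ is replaced by a general maximal monotone operator?
- Does the same function $G$ govern the second order versions of $(MAG)$?
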